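# A Counting Proof of the Bias and Variance Expansions for Sparse to Dense Functional Data with a Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the conditional bias and variance expansions of Liebl (2016) for local linear estimators of covariate-adjusted mean and covariance functions. The setting is estimation at interior points, with an independent random design and geometrically decaying autocovariances of the curves and their products. One counting lemma treats the mean and the covariance, and sparse and dense sampling, at the same time. The printed statements need some corrections, chiefly a kernel constant, a bandwidth condition and a missing variance term. We prove the corrected statements and the original AMISE rates. A separate permutation argument closes a gap concerning the use of an estimated mean in the covariance estimator. It needs a bounded kernel, fourth error moments and a mild condition on the mean bandwidths, and it leaves an explicit remainder in the bias.

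Keywords: functional data, local linear estimation, equivalent kernels, time series, covariate adjustment

## 1 Introduction

Hourly electricity prices $Y_{it}$ depend on hourly demand $X_{it}$ and on the daily temperature $Z_t$. Liebl (2016) describes them as noisy readings of latent daily curves,

$$Y_{it}=P_t(X_{it},Z_t)+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$

His main results are expansions of the conditional bias and variance of the local linear mean and covariance estimators when $n$ grows like $T^\theta$. They imply that the optimal rates change at $\theta=1/5$. Our aim is to prove these results by a simpler argument.

The estimators go back to Jiang and Wang (2010), who obtain limit distributions for sparse data from a general theory of kernel-weighted averages. Zhang and Wang (2016) cover sparse to dense sampling without a covariate. Liebl (2019a) restates the expansions for independent curves, and Liebl (2019b) proves asymptotic normality of the mean estimator for time series with $\theta<1/5$. Shimizu (2024) derives conditional bias and variance formulas for independent clusters. His designs are more general, but he requires, in our notation, that $nh_X$ be bounded, which excludes the dense regime.

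The proof in Liebl (2016) follows Ruppert and Wand (1994). It expands the design matrix up to the gradient of the design density and inverts it blockwise. Three lemmas then approximate the blocks of a sandwich matrix, and the expansions are multiplied out. The covariance estimator is treated by analogy.

We replace these steps by one scalar law of large numbers, Lemma A.1, which is proved by counting indices. Its remainder is small enough whether $nh_X$ tends to zero, to infinity or to neither. Applied to single observations, it shows that the local linear weights are the kernel weights up to a factor $1+o_p(1)$. Applied to pairs, it gives every variance term. No density derivatives, block inverses, sandwich matrices or separate sampling regimes are needed. Section A.1 contains the whole argument for the mean. The covariance with a known mean then needs only a table of four entries and a symmetry.

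The ingredients are classical. The weight approximation is the equivalent kernel idea (Fan and Gijbels, 1996), and sorting pairs of tuples by their overlap is the variance calculation of Hoeffding (1948). Our contribution is the reduction of all cases to one lemma. We also repair the step from a known to an estimated mean, under Assumption A-PI below, by randomly permuting the curves.

Section 2 fixes the model. Section 3 states the results and explains each departure from the printed statements, and Section 4 concludes. The proofs of the expansions are in the supplement.

## 2 Model and assumptions

Write (1) as

$$Y_{it}=\mu(X_{it},Z_t)+e_{it},\qquad e_{it}=P_t^c(X_{it},Z_t)+\epsilon_{it}.$$

The curves $P^c_t$ are centered, and the $\epsilon_{it}$ are iid with mean zero and variance $\sigma_\epsilon^2$. We call $t$ the day. Put

$$\begin{aligned}
\gamma(x_1,x_2,z)&=\mathbb E\big[P_t^c(x_1,z)P_t^c(x_2,z)\big],\\
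\tilde P_t^c(x_1,x_2,z)&=P_t^c(x_1,z)P_t^c(x_2,z)-\gamma(x_1,x_2,z),\\
\tilde\gamma((x_1,x_2),(x_1',x_2'),z)&=\mathbb E\big[\tilde P_t^c(x_1,x_2,z)\tilde P_t^c(x_1',x_2',z)\big].
\end{aligned}$$

Both $(P_t^c)$ and $(\tilde P_t^c)$ are weakly stationary. Each day supplies $N=n(n-1)$ raw covariances $C_{ijt}=e_{it}e_{jt}$, $i\ne j$. We write $\mathbb E_D$, $\mathbb V_D$ and $\operatorname{Bias}_D$ for moments conditional on the design $(\mathbf X,\mathbf Z)$.

### 2.1 Assumptions

**A-AS** (Asymptotic scenario) $T\to\infty$, $n\ge2$ and $n\asymp T^\theta$ with $0\le\theta<\infty$.

**A-RD** (Random design) The vectors $(Z_t,X_{1t},\dots,X_{nt})$ are iid. Given $Z_t$, the $X_{it}$ are iid with density $f(\cdot|Z_t)$. The densities $f_Z$, $f_{XZ}$ and $f_{XXZ}$ of $Z_t$, $(X_{1t},Z_t)$ and $(X_{1t},X_{2t},Z_t)$ are continuous and positive on their compact supports $S_Z$, $S_{XZ}$ and $S_{XXZ}$. The design, the series $(P_t^c)$ and the errors $(\epsilon_{it})$ are mutually independent.

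**A-SM** (Smoothness) On their compact domains, $\mu$ and $\gamma$ have continuous second derivatives and $\tilde\gamma$ is continuous.

**A-WD** (Weak dependence) For some $c<\infty$ and $0<r<1$, the lag-$u$ autocovariance functions of $(P_t^c)$ and $(\tilde P_t^c)$ are uniformly bounded in absolute value by $cr^u$.

**A-BW** (Bandwidths) All bandwidths tend to zero, and so do

$$v_\mu=\frac1{Tnh_{\mu,X}h_{\mu,Z}}+\frac1{Th_{\mu,Z}},\qquad v_\gamma=\frac1{TNh_{\gamma,X}^2h_{\gamma,Z}}+\frac1{Th_{\gamma,Z}}.$$

These five assumptions hold throughout. The conditions on $\tilde P_t^c$ and $\tilde\gamma$ are not used for the mean. A-RD spells out the independence used in Eqs. (5) and (30) of Liebl (2016); see Section B.2 for serially dependent $Z_t$. The next assumption is used only in Theorem 3.2(iii).

**A-PI** (Plug-in mean) The kernel is bounded, $\mathbb E\epsilon_{it}^4<\infty$, and

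$$\ell:=h_{\mu,X}^4+h_{\mu,Z}^4+v_\mu\log T=O(T^{-1/2}).$$

### 2.2 Local linear estimators

Let $\kappa$ be a symmetric density on $[-1,1]$, with $\nu_2=\int u^2\kappa(u)\,du$ and $R=\int\kappa^2<\infty$. All multivariate kernels $K$ are products of copies of $\kappa$.

The estimator $\hat\mu(x,z)$ is the intercept of the kernel-weighted least squares regression of $Y_{it}$ on $(1,X_{it}-x,Z_t-z)$, with bandwidths $(h_{\mu,X},h_{\mu,Z})$. Likewise, $\gamma^*(x_1,x_2,z)$ is the intercept for $C_{ijt}$ on $(1,X_{it}-x_1,X_{jt}-x_2,Z_t-z)$, with bandwidths $(h_{\gamma,X},h_{\gamma,X},h_{\gamma,Z})$. The feasible estimator $\hat\gamma$ replaces $C_{ijt}$ by

$$\hat C_{ijt}=(Y_{it}-\hat\mu(X_{it},Z_t))(Y_{jt}-\hat\mu(X_{jt},Z_t)).$$

The proofs show that these estimators exist with probability tending to one.

## 3 Main Results

**Theorem 3.1** *Let $(x,z)$ be an interior point of $S_{XZ}$. With derivatives evaluated at this point,*

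*(i)* $\operatorname{Bias}_D\hat\mu(x,z)=\tfrac12\nu_2\big(h_{\mu,X}^2\mu^{(2,0)}+h_{\mu,Z}^2\mu^{(0,2)}\big)+o_p(h_{\mu,X}^2+h_{\mu,Z}^2)$;

*(ii)* $\mathbb V_D\,\hat\mu(x,z)=S_1^\mu+S_2^\mu+o_p(v_\mu)$, *where*

$$S_1^\mu=\frac{R^2}{Tnh_{\mu,X}h_{\mu,Z}}\,\frac{\gamma(x,x,z)+\sigma_\epsilon^2}{f_{XZ}(x,z)},\qquad S_2^\mu=\frac{R}{Th_{\mu,Z}}\,\frac{\gamma(x,x,z)}{f_Z(z)}.$$

**Theorem 3.2** *Let $(x_1,x_2,z)$ be an interior point of $S_{XXZ}$. Put $\gamma_j=\gamma(x_j,x_j,z)$ and $\tilde\gamma_0=\tilde\gamma((x_1,x_2),(x_1,x_2),z)$. At this point,*

*(i)* $\operatorname{Bias}_D\gamma^*=\tfrac12\nu_2\big(h_{\gamma,X}^2(\gamma^{(2,0,0)}+\gamma^{(0,2,0)})+h_{\gamma,Z}^2\gamma^{(0,0,2)}\big)+o_p(h_{\gamma,X}^2+h_{\gamma,Z}^2)$;

*(ii)* $\mathbb V_D\,\gamma^*=(1+\mathbb 1_{[x_1=x_2]})(S_1^\gamma+S_3^\gamma)+S_2^\gamma+o_p(v_\gamma)$, *where*

$$\begin{aligned}
S_1^\gamma&=\frac{R^3}{TNh_{\gamma,X}^2h_{\gamma,Z}}\,\frac{\tilde\gamma_0+\sigma_\epsilon^2(\gamma_1+\gamma_2)+\sigma_\epsilon^4}{f_{XXZ}(x_1,x_2,z)},\qquad
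S_2^\gamma=\frac{R}{Th_{\gamma,Z}}\,\frac{\tilde\gamma_0}{f_Z(z)},\\
S_3^\gamma&=\frac{R^2}{Tnh_{\gamma,X}h_{\gamma,Z}}\left[\frac{\tilde\gamma_0+\sigma_\epsilon^2\gamma_2}{f_{XZ}(x_1,z)}+\frac{\tilde\gamma_0+\sigma_\epsilon^2\gamma_1}{f_{XZ}(x_2,z)}\right];
\end{aligned}$$

*(iii) if A-PI also holds, then* $\operatorname{Bias}_D\hat\gamma=\operatorname{Bias}_D\gamma^*+O_p(\ell)$ *and* $\mathbb V_D\,\hat\gamma=\mathbb V_D\,\gamma^*+o_p(v_\gamma)$.

### 3.1 Discussion of the differences from the printed statements

Liebl (2016) includes between-day terms of order $1/T$ in $S_2^\mu$ and $S_2^\gamma$. For $\theta=0$, his $S_2^\gamma$ has a further term of order $1/(Th_{\gamma,Z})$. These terms are $o(v_\mu)$ or $o(v_\gamma)$, so they may be added to our formulas without changing them. The remaining differences are corrections.

1. *Kernel constant.* The bias constant is $\int u_1^2K(u)\,du=\nu_2$. The printed definitions give $\nu_2^2$ and $\nu_2^3$.

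2. *Bandwidths.* A-BW corrects the misprinted bandwidth condition and includes $Th_Z\to\infty$. Without this, the kernel window is empty with non-vanishing probability, however large $n$ is.

3. *Remainders.* The printed form "leading term times $1+o_p(1)$" follows from ours whenever the leading term has exact order $h_X^2+h_Z^2$, $v_\mu$ or $v_\gamma$, respectively. For the variances it suffices that $\gamma(x,x,z)>0$ and $\tilde\gamma_0>0$. At degenerate points the relative form can fail (Section B.1).

4. *Variance of the covariance estimator.* The printed formula lacks $S_3^\gamma$ and the factor 2 on the diagonal. Both have counterparts in Zhang and Wang (2016). They are immaterial if $nh_{\gamma,X}\to\infty$, or if $nh_{\gamma,X}\to0$ and $x_1\neq x_2$. If $\tilde\gamma_0>0$, part (ii) shows that the printed formula fails when $nh_{\gamma,X}\asymp1$, and also on the diagonal when $nh_{\gamma,X}\to0$.

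5. *Estimated mean.* The original proof bounds $\hat\mu-\mu$ by the rate of its square. For $\theta\ge1/5$ the actual rate $T^{-2/5}$ equals that of $\gamma^*$, so a different argument is needed. Fourth error moments enter because $\hat\gamma$ generally contains squared errors. The optimal mean bandwidths used in that proof give $\ell=O(T^{-2/3}\log T)$, as A-PI requires. The term $O_p(\ell)$ is absorbed in (i) when $\ell=o(h_{\gamma,X}^2+h_{\gamma,Z}^2)$, which includes the optimal covariance bandwidths. It cannot be omitted for arbitrary bandwidths (Section B.1).

### 3.2 AMISE rates

As in Liebl (2016), the AMISE is the squared leading bias plus the leading variance terms, integrated against $f_{XZ}$ or $f_{XXZ}$. The corrections do not affect its rates.

**Theorem 3.3** *The infima of the AMISE over the bandwidths satisfy*

$$\inf\mathrm{AMISE}_{\hat\mu}=\begin{cases}O((Tn)^{-2/3}),&\theta\le1/5,\\O(T^{-4/5}),&\theta>1/5,\end{cases}\qquad
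\inf\mathrm{AMISE}_{\hat\gamma}=\begin{cases}O((TN)^{-4/7}),&\theta\le1/5,\\O(T^{-4/5}),&\theta>1/5.\end{cases}$$

*Proof.* Let $d=1$, $v=v_\mu$ for the mean and $d=2$, $v=v_\gamma$ for the covariance. All coefficient functions are bounded, and the scale of $S_3^\gamma$ is at most the geometric mean of the two summands of $v_\gamma$. Hence the AMISE is $O(h_X^4+h_Z^4+v)$. Take

$$h_X=h_Z=h=\max\{(Tn^d)^{-1/(d+5)},\,T^{-1/5}\}.$$

Then $v=O(h^4)$, so the AMISE is $O(h^4)$. Finally, $(1+d\theta)/(d+5)\le1/5$ exactly when $\theta\le1/5$. ∎

## 4 Conclusion

To first order, the variances of both smoothers are determined by the kernel weight carried by each way in which two observations of one day can overlap. One counting lemma gives these weights at all sampling densities, and it also gives the bias. Listing the overlaps exposes the terms missing from the original covariance formula.

# Supplement

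## A Proofs

### A.1 Proof of Theorem 3.1

We use notation that covers both $\hat\mu$ (with $d=1$, $x_1=x$) and $\gamma^*$ (with $d=2$). Let $h$ and $b$ be the $X$- and $Z$-bandwidths, and let $v$ be $v_\mu$ or $v_\gamma$. Put $\lambda=nh$ and $(n)_m=n(n-1)\cdots(n-m+1)$, with $(n)_0=1$. The letter $C$ denotes constants independent of $T$. By the definition of $v$,

$$(Tb\lambda^q)^{-1}\le v\quad(0\le q\le d),\qquad T^{-1}=o(v). \tag{2}$$

**Lemma A.1** *Let $d\le m\le2d$ and $y_1,\dots,y_m\in\{x_1,\dots,x_d\}$. If $g$ is integrable and vanishes outside $[-1,1]^{m+1}$, then*

$$\frac1{Tb}\sum_{t}\sum_{\substack{i_1,\dots,i_m\\ \text{distinct}}}g\Big(\frac{X_{i_1t}-y_1}h,\dots,\frac{X_{i_mt}-y_m}h,\frac{Z_t-z}b\Big)
=(n)_mh^mf_Z(z)\prod_{j=1}^mf(y_j|z)\int g+o_p(\lambda^d+\lambda^m).$$

We prove the lemma at the end of this section.

**The weights.** An observation is a tuple $a=(t;i_1,\dots,i_d)$ with distinct $i_j$. Its response $Y_a$ is $Y_{i_1t}$ or $C_{i_1i_2t}$, with regression function $\phi=\mu$ or $\phi=\gamma$. Define

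$$U_a=\Big(\frac{X_{i_1t}-x_1}h,\dots,\frac{X_{i_dt}-x_d}h,\frac{Z_t-z}b\Big)^{\!\top},\qquad
k_a=\frac{K(U_a)}{Tb\,(n)_dh^df_Z(z)\prod_{j\le d}f(x_j|z)},$$

and $\xi_a=(1,U_a^\top)^\top$. Lemma A.1 with $m=d$ gives

$$G:=\sum_ak_a\xi_a\xi_a^\top\ \overset p\longrightarrow\ \operatorname{diag}(1,\nu_2,\dots,\nu_2).$$

Rescaling the regressors does not change the intercept. The estimator is therefore $\sum_aw_aY_a$ with $w_a=k_a(1,0,\dots,0)G^{-1}\xi_a$. Since $\xi_a$ is bounded where $k_a>0$,

$$w_a=k_a(1+o_p(1))\ \text{ uniformly in }a,\qquad\sum_aw_a=1,\qquad\sum_aw_aU_a=0. \tag{3}$$

The two identities are the first row of $G^{-1}G=I$.

**Part (i).** Expand $\phi$ to second order at the target point. The remainder is $o(h^2+b^2)$, uniformly on the kernel window. By (3), the constant term is reproduced and the linear term cancels. Moreover, $\sum|w_a|\to1$ and $\sum w_aU_aU_a^\top\to\nu_2I$ in probability. The bias is thus

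$$\tfrac12\nu_2\Big(h^2\sum_{j\le d}\partial_{x_j}^2\phi+b^2\partial_z^2\phi\Big)+o_p(h^2+b^2). \tag{4}$$

**Part (ii).** The variance is $\sum_{a,a'}w_aw_{a'}\operatorname{Cov}_D(Y_a,Y_{a'})$.

Consider first pairs from different days. The daily totals $k_{\cdot t}$ of the $k_a$ are independent with mean $O(1/T)$. Hence

$$\mathbb E\sum_{t\ne s}r^{|t-s|}k_{\cdot t}k_{\cdot s}=O(1/T). \tag{5}$$

By A-WD, (3) and Markov's inequality, these pairs contribute $O_p(1/T)=o_p(v)$. This is the familiar whitening effect of a kernel window (Fan and Yao, 2003, Ch. 5.3).

For $J\subseteq\{1,\dots,d\}$, say that two observations of the same day have *type $J$* if $i_j=i_j'$ for $j\in J$ and no other indices coincide. Such a pair involves $2d-q$ indices, where $q=|J|$. In $K(U_a)K(U_{a'})$ the factor $\kappa$ is squared in the $q$ shared coordinates and in $Z$, so its integral is $R^{q+1}$. Lemma A.1 with $m=2d-q$ gives

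$$\begin{aligned}
\sum_{\text{type }J}k_ak_{a'}
&=\frac{(n)_{2d-q}}{(n)_d^2}\,\frac{R^{q+1}}{Th^qb\,f_Z(z)\prod_{j\in J}f(x_j|z)}+o_p\Big(\frac{\lambda^d+\lambda^{2d-q}}{Tb\lambda^{2d}}\Big)\\
&=\frac{R^{q+1}}{T(n)_qh^qb\,f_Z(z)\prod_{j\in J}f(x_j|z)}+o_p(v).
\end{aligned} \tag{6}$$

In the second step, the remainder is $o_p(v)$ by (2). The combinatorial factor equals $1/(n)_q$ if $q=d$. If $q<d$, it equals $(1+O(1/n))/(n)_q$, and the resulting error is $O(h/(Tb\lambda^{q+1}))=O(hv)$.

The leading term in (6) is $O(v)$. By (3) and continuity, we may therefore replace each $w_a$ by $k_a$, and each covariance by its limit at the target point, at a cost of $o_p(v)$.

For $d=1$ there are two types. Type $\{1\}$ has limiting covariance $\gamma(x,x,z)+\sigma_\epsilon^2$, and type $\emptyset$ has $\gamma(x,x,z)$. Multiplying by (6) gives $S_1^\mu$ and $S_2^\mu$. ∎

**Proof of Lemma A.1.** Let $g$ be bounded. By a change of variables and continuity of the densities, the left side has expectation equal to the stated leading term plus $o(\lambda^m)$.

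The square of one day's sum runs over pairs of $m$-tuples. There are $O(n^p)$ pairs with $p$ distinct indices in all, where $m\le p\le2m$. Each gives a bounded term that vanishes unless $Z_t$ lies in an interval of length $2b$ and $p$ of the $X_{it}$ lie in intervals of length $2h$. This event has probability $O(bh^p)$. The days are independent, so the variance of the left side is at most

$$\frac C{Tb}\sum_{p=m}^{2m}\lambda^p\ \le\ \frac{C(\lambda^m+\lambda^{2m})}{Tb}\ \le\ Cv(\lambda^{m+d}+\lambda^{2m})\ \le\ Cv(\lambda^d+\lambda^m)^2,$$

by (2). Since $v\to0$, Chebyshev's inequality proves the claim.

For unbounded $g$, truncation at height $L$ changes the left side and the leading term by at most $C\lambda^m\int_{|g|>L}|g|$ in $L^1$. Let $T\to\infty$ and then $L\to\infty$. ∎

### A.2 Proof of Theorem 3.2

**Parts (i) and (ii).** Part (i) is (4) with $d=2$. For part (ii), multiply out $e_{it}e_{jt}e_{i't}e_{j't}$ and use the independence of the errors $\epsilon$. The limiting covariances are:

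| Type | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Covariance | $\tilde\gamma_0$ | $\tilde\gamma_0+\sigma_\epsilon^2\gamma_2$ | $\tilde\gamma_0+\sigma_\epsilon^2\gamma_1$ | $\tilde\gamma_0+\sigma_\epsilon^2(\gamma_1+\gamma_2)+\sigma_\epsilon^4$ |

Multiplying by (6) and adding gives $S_2^\gamma+S_3^\gamma+S_1^\gamma$.

The only other same-day pairs are the crossed ones, with $i=j'$ or $j=i'$. If $x_1\ne x_2$, they have weight zero once $2h<|x_1-x_2|$. If $x_1=x_2$, swapping $i'$ and $j'$ changes neither $k_{a'}$ nor $Y_{a'}$, and it maps the crossed pairs bijectively onto the pairs of nonempty type. They then contribute a second copy of $S_1^\gamma+S_3^\gamma$. ∎

**Part (iii).** We use two lemmas, both under A-PI and both proved below. In the *shuffled model*, $P_t^c$ is replaced by $P_{\pi(t)}^c$, where $\pi$ is a uniform random permutation independent of everything else.

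**Lemma A.2** *Let $S_0$ be a compact subset of the interior of $S_{XZ}$. With probability tending to one, at every design point in $S_0$ the weights of $\hat\mu$ are nonnegative and give each day a total of at most $C\ell$.*

**Lemma A.3** *In the shuffled model, a product of four variables $e_{it}$ from at least three different days has conditional expectation $O(1/T)$, uniformly in the indices and the design.*

Let $w_a$ be the weights of $\gamma^*$, let $W_t$ be their daily totals, and put $v=v_\gamma$. Choose $S_0$ to contain neighborhoods of $(x_1,z)$ and $(x_2,z)$. Let $\Omega$ be the design event on which the conclusion of Lemma A.2 holds, all $w_a\ge0$, and $\sum_tW_t^2\le Cv$. By (3), (6) and the treatment of crossed pairs, $\mathbb P(\Omega)\to1$ for large $C$. We work on $\Omega$.

At a design point in $S_0$, write $\hat\mu-\mu=\beta+\eta$, where $\beta$ is the conditional bias. Taylor's formula gives $\beta^2\le C\ell$. The variable $\eta$ is a convex combination of the $e_{js}$ with weight at most $C\ell$ on each day. By A-WD,

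$$|\mathbb E_D(e_{it}\eta)|\le C\ell\sum_sr^{|t-s|}\le C\ell\quad\text{for all }i,t,\qquad\text{and hence}\qquad|\mathbb E_D(\eta\eta')|\le C\ell \tag{7}$$

for any two such variables $\eta,\eta'$. For $a=(t;i,j)$, suppressing $t$,

$$\hat C_a-C_a=\underbrace{\eta_i\eta_j-e_i\eta_j-\eta_ie_j}_{Q_a}+(\beta_i\beta_j+\beta_i\eta_j+\eta_i\beta_j)-(\beta_ie_j+e_i\beta_j). \tag{8}$$

By (7), this has conditional mean $O(\ell)$, which proves the bias statement.

For the variance, it suffices by Cauchy–Schwarz to show that $\mathbb E_D(\hat\gamma-\gamma^*)^2=o_p(v)$. Average (8) with the weights $w_a$. The first bracket then has conditional second moment $O(\ell^2)=O(1/T)$. The second has conditional second moment at most

$$C\ell\sum_{t,s}r^{|t-s|}W_tW_s\le C\ell\sum_tW_t^2\le C\ell v.$$

Both bounds are $o(v)$. It remains to treat $Q=\sum_aw_aQ_a$.

The variable $Q\mathbb 1_\Omega$ is a symmetric function of the $T$ days. The daily designs and errors $\epsilon$ are iid and independent of the curves. Shuffling therefore leaves $\mathbb E(Q^2\mathbb 1_\Omega)$ unchanged, and we compute it in the shuffled model.

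Expand $Q_aQ_{a'}$ into nine products of four factors. Regard each factor $\eta$ as the average over an independent draw of one $e_{js}$ according to its weights. A draw hits a day already present in the product with probability $O(\ell)$. For the product to involve fewer than three days, at least one hit is needed. If $a$ and $a'$ belong to different days, at least two are needed. Fourth moments are bounded, so Lemma A.3 gives

$$|\mathbb E_D(Q_aQ_{a'})|\le C\big(T^{-1}+\ell^2+\ell\,\mathbb 1_{[a,a'\text{ on the same day}]}\big).$$

Thus $\mathbb E(Q^2\mathbb 1_\Omega)\le C(T^{-1}+\ell^2+\ell v)=o(v)$. In the original model, Markov's inequality now gives $\mathbb E_DQ^2=o_p(v)$. ∎

**Proof of Lemma A.2.** Let $h,b$ be the mean bandwidths. Fix $(i,t)$ and condition on $(X_{it},Z_t)=(y,z')\in S_0$. All bounds below are uniform in $(y,z')$.

On any day, the number of other points in the window around $(y,z')$ is stochastically bounded by a binomial variable $B$ with mean at most $Cnh$. Apply Chernoff's bound $\mathbb P(B\ge k)\le(\mathrm e\,\mathbb EB/k)^k$ with

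$$k=(1+nh)\log T=Tnhb\,v_\mu\log T.$$

Except with probability $T(C/\log T)^{\log T}$, every day has at most $2Tnhb\,\ell$ points in the window. In particular, day $t$ contributes only $O(\ell)$ to the matrix $G$ at $(y,z')$.

For the other days we use Bernstein's inequality in the following form. A sum of independent, uniformly bounded variables with total variance $O(M)$ deviates from its mean by more than $\delta M$ with probability at most $2\exp(-c_\delta M)$, where $c_\delta>0$.

Up to normalization, these days contribute $\sum_{s\ne t}\sum_jg(U_{js})$ to an entry of $G$, with $g$ bounded and supported in $[-1,1]^2$. First apply the inequality with $M=Tb$ to

$$\sum_{s\ne t}\mathbb 1_{[|Z_s-z'|\le b]}\qquad\text{and}\qquad\sum_{s\ne t}h^{-1}\mathbb E\big(g(U_{1s})\,|\,Z_s\big).$$

Outside the exceptional events, the double sum has conditional variance $O(Tnhb)$ given $\mathbf Z$. Its conditional mean is within $\delta Tnhb$ of its expectation, which is $Tnhb\,(f_{XZ}(y,z')\int g+o(1))$. Now apply the inequality conditionally on $\mathbf Z$, with $M=Tnhb$.

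Both values of $M$ are at least $1/v_\mu\ge T^{1/2}/C$. So, for fixed $\delta$, all failure probabilities decay faster than every power of $T$, and we may take a union bound over the $Tn$ design points. At all those in $S_0$, the matrix $G$ is then within $C\delta$ of $\operatorname{diag}(1,\nu_2,\nu_2)$. For small $\delta$ this gives $k_a/2\le w_a\le2k_a\le C/(Tnhb)$. The bound on the daily counts completes the proof. ∎

**Proof of Lemma A.3.** Fix the design. Let $F_{jt}$ be the value of $P_t^c$ at the design point of the $j$th factor, and let a bar denote the average over $t$. Put $g_j=\mathbb EF_{jt}^2$ and $H_j=\overline{F_j^2}-g_j$. By A-WD, $\mathbb E\bar F_j^2$ and $\mathbb EH_j^2$ are $O(1/T)$. Since

$$\bar F_j^4\le\bar F_j^2(g_j+H_j)\le g_j\bar F_j^2+\tfrac12\bar F_j^4+\tfrac12H_j^2,$$

we also have $\mathbb E\bar F_j^4=O(1/T)$.

The permutation samples three or four curves without replacement. Sampling with replacement changes the expectation by $O(1/T)$, because ties have probability $O(1/T)$ and fourth moments are bounded.

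For four different days, integrating out the errors $\epsilon$ then leaves $\mathbb E(\bar F_1\bar F_2\bar F_3\bar F_4)$. This is $O(1/T)$ by Hölder's inequality.

For three days, let the first two factors share a day. We are left with $\mathbb E((g+H)\bar F_3\bar F_4)$, where $g$ is a bounded constant and $H=\overline{F_1F_2}-\mathbb E(F_{1t}F_{2t})$. By A-WD, $\mathbb EH^2=O(1/T)$. The absolute value of the expectation is therefore at most

$$|g|\,\|\bar F_3\|_2\|\bar F_4\|_2+\|H\|_2\|\bar F_3\|_4\|\bar F_4\|_4=O(1/T).\qquad∎$$

## B Further discussions

### B.1 The form of the remainders

For $\mu(x',z')=(x'-x)^4$, the leading bias at $(x,z)$ is zero. By (3), the actual bias is positive with probability tending to one. A relative remainder is thus impossible here.

For $P_t^c(x',z')=\zeta_t(z'-z)$ with iid standard normal $\zeta_t$, we have $S_2^\mu=0$ at $(x,z)$. If $nh_{\mu,X}h_{\mu,Z}^2\to\infty$, Lemma A.1 and (3) give a variance of order $h_{\mu,Z}/T$, which is of larger order than $S_1^\mu$. Again only the additive form holds.

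Finally, compare the models with $\mu=0$ and $\mu(x,z)=z^2$ under A-PI, all else being equal. In the first, $\beta=0$. In the second, the proof of Lemma A.2 gives $\beta\asymp h_{\mu,Z}^2$. By (8), the two biases of $\hat\gamma$ differ by an amount of exact order $h_{\mu,Z}^4$, although their leading terms agree. So Theorem 3.2(i) cannot hold for $\hat\gamma$ in both models when $h_{\gamma,X}^2+h_{\gamma,Z}^2=o(h_{\mu,Z}^4)$. This occurs, for example, when $\theta=1$, $h_{\mu,X}=h_{\mu,Z}=T^{-1/5}$ and $h_{\gamma,X}=h_{\gamma,Z}=T^{-1/2}$.

### B.2 Serially dependent covariates

Theorem 3.1 and Theorem 3.2(i)–(ii) remain true if independence across days in A-RD is replaced by the following conditions:

- $(Z_t)$ is strictly stationary and strongly mixing, with $\sum_u\alpha(u)^{1/2}<\infty$.
- The densities of $(Z_t,Z_s)$, $t\ne s$, are uniformly bounded.
- Given $\mathbf Z$, the $X_{it}$ are independent with densities $f(\cdot|Z_t)$.

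Independence across days was used twice. In (5), bounded pair densities still give $\mathbb E(k_{\cdot t}k_{\cdot s})=O(T^{-2})$. In Lemma A.1, for bounded $g$, the conditional mean of a daily sum given $\mathbf Z$ is a function of $Z_t$ bounded by $C\lambda^m\mathbb 1_{[|Z_t-z|\le b]}$. The pair densities and the mixing inequality $|\operatorname{Cov}(V,V')|\le4\alpha(u)\|V\|_\infty\|V'\|_\infty$ bound the lag-$u$ covariance of the daily sums by

$$C\lambda^{2m}\min\{b^2,\alpha(u)\}\le C\lambda^{2m}b\,\alpha(u)^{1/2}.$$

Summing over $u$ leaves the variance bound of the lemma unchanged. We do not claim this extension for Theorem 3.2(iii), whose proof uses the iid design.
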